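\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Sharp Entropy Threshold of Retry Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ReMax objective scores a policy by the best of $M$ sampled actions.
For a Gaussian policy $\cN(\mu,\sigma^2I_d)$ and an $L$-smooth cost $c$, Nishimori and Parmas (2026) proved that its gradient raises $\sigma$ if $M\ge2$, $\nabla c(\mu)\neq0$, and $\sigma$ lies below an unspecified threshold.
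We identify this threshold.
Over all $L$-smooth costs, convex or not, its optimal value is
\[
 \frac{\|\nabla c(\mu)\|}{L}\sqrt{\frac{1-e^{-\beta_M^2/d}}{d}},
\]
where $\beta_M$ is the expected maximum of $M$ standard normal variables.
The formula is accurate to a universal factor for all $d$ and $M$, and the factor tends to one whenever $d+M\to\infty$.
For $\lambda$-strongly convex costs, the gradient lowers $\sigma$ above the same threshold with $\lambda$ in place of $L$.
The proofs rest on an inequality that bounds the scale gradient using only the two best sampled rewards.
We also show that, for strongly convex costs, the gradient norm at any fixed policy has exact order $M^{-2/d}$, improving the earlier bound of order $M^{-1/d}$.
\end{abstract}

\section{Introduction}

A Gaussian policy in reinforcement learning (RL) explores only while its scale stays away from zero.
On a strongly convex cost, the ordinary policy gradient shrinks the scale at every step, however far the mean is from the optimum.
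The usual remedy is an entropy bonus \citep{haarnoja}, which also moves the optimal policy.

Retry objectives need no bonus.
ReMax \citep{koyamada,emergence} evaluates the best of $M$ actions, so a wider policy can profit from its favorable samples.
\citet{source} made this precise in continuous action spaces.
Their entropy-increase result (Proposition~1 there) concerns a smooth cost $c$ whose level sets are null.
It states that, for $M\ge2$ and $\nabla c(\mu)\ne0$, the scale gradient is positive on some interval $(0,\sigma_0)$.
The proof passes to the limit $\sigma\downarrow0$ and gives no estimate of $\sigma_0$.
It therefore leaves open how much stochasticity ReMax sustains, and how this depends on the action dimension $d$ and the retry budget $M$.

We answer both questions.
Let $\beta_M$ be the expected maximum of $M$ independent standard normal variables, and set
\begin{equation}\label{eq:s}
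 s_{d,M}:=\sqrt{\frac{1-e^{-\beta_M^2/d}}{d}}.
\end{equation}
Theorem~\ref{thm:main} shows that the ReMax objective $J^M$ satisfies
\begin{align*}
 \partial_\sigma J^M&>0 &&\text{if $c$ is $L$-smooth and }\sigma<(1-o(1))\,s_{d,M}\|\nabla c(\mu)\|/L,\\
 \partial_\sigma J^M&<0 &&\text{if $c$ is also $\lambda$-strongly convex and }\sigma>(1+o(1))\,s_{d,M}\|\nabla c(\mu)\|/\lambda.
\end{align*}
The $o(1)$ terms depend only on $(d,M)$ and vanish as $d+M\to\infty$, with no relation required between $d$ and $M$.
The two statements meet on the sphere function $c(a)=\|a\|^2/2$, so neither leading constant can be improved.
The coefficient $s_{d,M}$ is close to $\beta_M/d$ when $\log M\ll d$, and it saturates at $1/\sqrt d$ when $\log M\gg d$.

\paragraph{Contributions.}
Our main result is the optimal threshold for the entropy-increase effect, which requires neither convexity nor a condition on level sets.
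Its converse extends the entropy-decrease result of \citet{source} from $M=1$ to every retry budget.
Both follow from non-asymptotic criteria.
We also determine the exact order of the gradient-damping effect as $M\to\infty$.

\section{Related Work}

\textbf{Retry-based objectives.}
ReMax originates with \citet{koyamada} and was developed for discrete actions by \citet{emergence}.
The related pass@K and max@K objectives are used to post-train language models \citep{tang,walder,takashiro}.
We use the expected-improvement form of the gradient, which \citet{emergence} obtained from the baseline of \citet{tang}.
The closest work is \citet{source}, whose model and pathwise gradient formula we adopt.
More recently, \citet{liu} showed that fitting a Gaussian to the best sampled action by maximum likelihood inflates its variance.
Their update differs from ours, and their first-order model of the critic gives no threshold.

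\textbf{Best-of-$M$ sampling on quadratics.}
For the sphere function, limiting forms of Eq.~\eqref{eq:s} are familiar.
The scale $\beta_M\|\mu\|/d$ is the classical large-$d$ optimal step size of an evolution strategy that keeps the best of $M$ offspring \citep{beyer}, and \citet{akimoto} treat general convex quadratics.
\citet{meunier} found the order of the best sampling variance in one-shot optimization of the sphere when $\log M=o(d)$, and noted that going beyond quadratics is not straightforward.
For $M$ exponential in $d$, the variance $(1-M^{-2/d})\|\mu\|^2/d$ is that of the Gaussian random codebook in rate--distortion theory \citep{dembo,zhou}.
The order $M^{-2/d}$ of the expected best squared distance is classical in random quantization \citep{zador}.
These works evaluate the best sample for a quadratic cost.
What we add is that one formula governs the sign of the scale derivative over the whole class of smooth costs, in all regimes of $d$ and $M$.

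\section{Preliminaries}

\paragraph{Fixed-state model.}
As in \citet{source}, we freeze the state and the critic and write $c:\R^d\to\R$ for the negative action value.
The sampled actions are $A_m=\mu+\sigma\xi_m$, where $\sigma>0$ and $\xi_1,\dots,\xi_M$ are independent $\cN(0,I_d)$ vectors.
We write $\xi$ for a generic such vector, $g=\nabla c(\mu)$, and $x_+=\max\{x,0\}$.

\begin{assumption}[Smoothness]\label{ass:smooth}
The cost $c$ is differentiable, and $\nabla c$ is $L$-Lipschitz with $L>0$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:convex}
The function $c-\frac\lambda2\|\cdot\|^2$ is convex, with $\lambda>0$.
\end{assumption}

Assumption~\ref{ass:smooth} holds throughout.
Assumption~\ref{ass:convex} is used only where it is named.

\section{The ReMax Objective and its Scale Gradient}\label{sec:objective}

\subsection{Two gradient formulas}

The objective is
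\[
 J^M(\mu,\sigma):=-\E\Big[\min_{m\le M}c(A_m)\Big].
\]
Let $m^\star$ be the smallest index that attains the minimum.
The score of the policy with respect to $(\mu,\sigma)$ is
\[
 S(a):=\Big(\frac{a-\mu}{\sigma^2},\ \frac{\|a-\mu\|^2-d\sigma^2}{\sigma^3}\Big).
\]
We need both the reparameterization (RP) formula of \citet{source} and the likelihood-ratio (LR) formula of \citet{emergence}.

\begin{lemma}[RP and LR formulas]\label{lem:formulas}
The function $J^M$ is differentiable on $\R^d\times(0,\infty)$, and
\begin{align}
 \partial_\sigma J^M&=-\E\big[\nabla c(A_{m^\star})^\top\xi_{m^\star}\big] &&(M\ge1),\label{eq:rp}\\
 \nabla_{\mu,\sigma}J^M&=M\,\E\Big[S(A_1)\Big(\min_{2\le m\le M}c(A_m)-c(A_1)\Big)_+\Big] &&(M\ge2).\label{eq:lr}
\end{align}
\end{lemma}

App.~\ref{app:lemmas} gives a short proof that allows ties.

\subsection{A bound through the two best rewards}

For $M\ge2$ and a curvature parameter $K>0$, define
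\begin{equation}\label{eq:Y}
 f(\xi):=\frac{2\big(c(\mu)-c(\mu+\sigma\xi)\big)}{K\sigma^2}-d,
 \qquad Y_m:=f(\xi_m),
 \qquad T:=\max_{2\le m\le M}Y_m .
\end{equation}
Thus $Y_m>0$ means that $A_m$ improves on the mean action by more than $Kd\sigma^2/2$.
This margin is the average cost of the policy noise on a quadratic of curvature $K$.
Let $\phi(x):=1-e^{-x_+}$.

\begin{lemma}[Gap inequality]\label{lem:gap}
If $K\ge L$, then
\begin{equation}\label{eq:gap}
 \partial_\sigma J^M(\mu,\sigma)\ \ge\ \frac{MK\sigma}{2}\,\E\big[Y_1\,\phi(Y_1-T)\big].
\end{equation}
If Assumption~\ref{ass:convex} holds and $K\le\lambda$, the reverse inequality holds.
\end{lemma}

See App.~\ref{app:lemmas} for the proof.
By symmetry, $M\E[Y_1\phi(Y_1-T)]$ is the expectation of the largest $Y_m$, weighted by $\phi$ of its lead over the runner-up.
It involves neither $\nabla c$ nor the position of the selected action, only the law of one real random variable.
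For the sphere function with $K=1$, Eq.~\eqref{eq:gap} is an identity.

\section{Gradient Analysis}\label{sec:analysis}

We state the threshold first (Sec.~\ref{sec:threshold}), then the criteria behind it (Sec.~\ref{sec:criteria}), and then the damping rate (Sec.~\ref{sec:damping}).

\paragraph{Notation.}
Following \citet{source}, let $\tau_{d,M}:=\E\min_{m\le M}\|\xi_m\|^2$ and $\nu_{d,M}^2:=\E\max_{m\le M}\|\xi_m\|^2$.
For a unit vector $\omega$, $b>0$, and $x>1$, let
\[
 p_d(b):=\Prob\big(\|\xi-b\omega\|^2<b^2-d\big),
 \qquad
 h_d(x):=\sqrt{\frac{1-x^{-2/d}}{d}} .
\]
The first quantity is a noncentral chi-square probability and does not depend on $\omega$.
Note that $s_{d,M}=h_d(e^{\beta_M^2/2})$.

\subsection{The optimal threshold}\label{sec:threshold}

For $d\ge1$ and $M\ge2$, we define the best constants in the two directions.
\begin{itemize}
\item $s^-_{d,M}$ is the supremum of all $s\ge0$ such that $\partial_\sigma J^M(\mu,\sigma)>0$ for every cost satisfying Assumption~\ref{ass:smooth}, every $\mu$, and every $0<\sigma<s\|g\|/L$.
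\item $s^+_{d,M}$ is the infimum of all $s\ge0$ such that $\partial_\sigma J^M(\mu,\sigma)<0$ for every cost satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:convex}, every $\mu$, and every $\sigma>s\|g\|/\lambda$.
\end{itemize}
The sphere function has $L=\lambda=1$, so $s^-_{d,M}\le s^+_{d,M}$.

\begin{theorem}[Sharp Entropy Threshold]\label{thm:main}
There is a universal constant $C$ such that, for all $d\ge1$ and $M\ge2$,
\[
 e^{-C\epsilon_{d,M}}\,s_{d,M}\ \le\ s^-_{d,M}\ \le\ s^+_{d,M}\ \le\ e^{C\epsilon_{d,M}}\,s_{d,M},
 \qquad
 \epsilon_{d,M}:=\min\bigg\{\sqrt{\frac{\log M}{d}},\ \frac{\log\log(8M)}{\log M}\bigg\}.
\]
In particular, the ratios $s^\pm_{d,M}/s_{d,M}$ lie between two positive universal constants, and they tend to $1$ as $d+M\to\infty$.
\end{theorem}

The proof is in App.~\ref{app:main}.
Since $\beta_M^2$ is of order $\log M$, the largest scale up to which entropy increase is guaranteed has order
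\[
 \frac{\|g\|}{L}\cdot\frac{\sqrt{\min\{\log M,\,d\}}}{d}.
\]

\paragraph{Consequences for training.}
Along the gradient flow of $J^M$, the scale increases whenever it is below the threshold.
Hence, for any smooth cost,
\[
 \sigma(t)\ \ge\ \min\Big\{\sigma(0),\ \frac{s^-_{d,M}}{L}\min_{u\le t}\|\nabla c(\mu(u))\|\Big\}.
\]
The scale therefore cannot collapse before the mean has become nearly stationary.

The theorem also covers diagonal policies $\cN(\mu,D^2)$ with $D=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$.
Under gradient flow in the variables $\log\sigma_i$, the entropy changes at rate $\sum_i\sigma_i\partial_{\sigma_i}J^M$.
This is the scale gradient for the cost $x\mapsto c(\mu+Dx)$ at mean $0$ and scale $1$.
It is thus positive whenever $L\max_i\sigma_i^2<s^-_{d,M}\|Dg\|$.

\subsection{Non-asymptotic criteria}\label{sec:criteria}

\paragraph{Entropy increase below the threshold.}
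The first result needs only smoothness.

\begin{proposition}[Entropy Increase]\label{prop:increase}
Suppose Assumption~\ref{ass:smooth} holds.
\begin{enumerate}
\item[(a)] For all $M\ge1$ and $\sigma>0$, we have $\partial_\sigma J^M\ge\beta_M\|g\|-L\sigma\nu_{d,M}^2$.
\item[(b)] If $d\ge2$ and $(M-1)\,p_d(b)\ge3$, then $\partial_\sigma J^M>0$ for all $0<\sigma\le\|g\|/(bL)$.
\item[(c)] There is a universal $C_1>0$ such that, for $d=1$ and $M\ge2$, the conclusion of (b) holds with $b=\sqrt{1+C_1/(M-1)}$, provided that $b\le2$.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:increase}.
Part (a) is elementary and is asymptotically sharp when $\log M\ll d$.
However, $\nu_{d,M}^2\ge\beta_M^2$, so the threshold it gives tends to zero as $M$ grows.
Parts (b) and (c) remove this loss.

For these parts, smoothness shows that $Y_1$ is at least its counterpart for a sphere function, which is positive with probability $p_d(b)$.
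This comparison is not enough on its own, because raising the rewards can shrink the winner's lead and so decrease the right side of Eq.~\eqref{eq:gap}.
Lemma~\ref{lem:positive} shows that the sign is nevertheless preserved.

\paragraph{Entropy decrease above the threshold.}
Strong convexity gives the matching converse.

\begin{proposition}[Entropy Decrease]\label{prop:decrease}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:convex} hold.
\begin{enumerate}
\item[(a)] For all $M\ge1$ and $\sigma>0$, we have $\partial_\sigma J^M\le\beta_M\|g\|-\lambda\sigma\tau_{d,M}$.
\item[(b)] If $M\ge2$ and $M\,p_d(b)\le1/8$, then $\partial_\sigma J^M<0$ for all $\sigma>0$ with $\sigma\ge\|g\|/(b\lambda)$.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:decrease}.
At $M=1$, part (a) reads $\partial_\sigma J^1\le-\lambda d\sigma$.
This is Proposition~2 of \citet{source}, here without a second derivative of $c$.
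Estimating $\nu_{d,M}$, $\tau_{d,M}$, and $p_d$ turns the two propositions into closed forms.

\begin{corollary}[Explicit thresholds]\label{cor:explicit}
For all $d\ge1$ and $M\ge2$, with the convention $1/0=\infty$,
\begin{equation}\label{eq:explicit}
 \frac{\beta_M}{d+2\sqrt{d\log M}+2\log M}\le s^-_{d,M}\le s^+_{d,M}
 \le\min\bigg\{\frac{\beta_M}{(d-2\sqrt{d\log M})_+},\ h_d(8M)\bigg\}.
\end{equation}
If $d\ge2$ and $M':=(M-1)/(9+34\sqrt{\log M})>1$, then $s^-_{d,M}\ge h_d(M')$.
Finally, $s^+_{d,M}\le s^-_{d,24M+1}$ for all $d\ge2$ and $M\ge2$.
\end{corollary}

The proof is in App.~\ref{app:explicit}.
By the last inequality, for $d\ge2$ the sphere function is the worst smooth cost up to a constant factor in the retry budget.

\subsection{The rate of gradient damping}\label{sec:damping}

Proposition~3 of \citet{source} bounds the gradient through the distance from the nearest sample to the optimum.
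At a fixed policy, that distance has order $M^{-1/d}$.
They also obtain $O(M^{-2/d})$ for the scale gradient when the mean is exactly optimal.
We show that $M^{-2/d}$ is the true order of the full gradient at every policy.

\begin{proposition}[Exact Damping Rate]\label{prop:damping}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:convex} hold, with $c(0)=0$ and $\nabla c(0)=0$.
Fix $c$, $\mu$, and $\sigma$, and let $G_M:=M(J^M-J^{M-1})$.
As $M\to\infty$, we have $G_M=\Theta(M^{-2/d})$ and
\[
 \nabla_\mu J^M=G_M\Big(-\frac{\mu}{\sigma^2}+o(1)\Big),
 \qquad
 \partial_\sigma J^M=G_M\Big(\frac{\|\mu\|^2-d\sigma^2}{\sigma^3}+o(1)\Big).
\]
Consequently, $\|\nabla_{\mu,\sigma}J^M\|=\Theta(M^{-2/d})$.
\end{proposition}

The proof is in App.~\ref{app:damping}.
The limiting direction is $S(0)$, so for large budgets ReMax ascends the log-density of the optimal action.
That density is maximized over $\sigma$ at $\|\mu\|/\sqrt d$, which explains why $s_{d,M}$ saturates at $1/\sqrt d$.

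\section{Conclusion}

We determined the range of scales on which the ReMax gradient is guaranteed to increase the entropy of a Gaussian policy.
The threshold is $s_{d,M}\|\nabla c(\mu)\|/L$ up to a universal factor, and this factor tends to one when either the dimension or the budget is large.
For strongly convex costs, we also proved a matching converse and found the exact order of the damping.

\paragraph{Limitations and future work.}
We do not determine $s^\pm_{d,M}$ exactly at a fixed pair $(d,M)$, and we do not know whether the sphere function is exactly extremal there.
The constants $3$ and $1/8$ have not been optimized.
Proposition~\ref{prop:damping} is asymptotic in $M$, with constants that depend on the cost and the policy.
All results concern exact gradients for a fixed critic and the entropy of the Gaussian before any squashing.
Extending them to a critic that is learned at the same time remains open.

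\appendix

\section{Proofs of the Results in Secs.~\ref{sec:objective} and~\ref{sec:analysis}}

We use the following known facts.
\begin{enumerate}
\item[(F1)] Integrating a log-concave function over some of its variables gives a log-concave function \citep{prekopa}. In particular, a log-concave density on $\R$ has a log-concave survival function.
\item[(F2)] For $d\ge2$ and $a\in\R^d$, the variable $\|\xi-a\|^2$ has a log-concave density \citep{karlin,yu}.
\item[(F3)] If a real variable $W$ has a log-concave density, mean $0$, and variance $1$, then $\Prob(W>0)\ge1/e$, and its density at $0$ is at least $1/8$ \citep[Sec.~5]{lovasz}.
\item[(F4)] For $M\ge2$, we have $0<\beta_M\le\sqrt{2\log M}$. As $M\to\infty$, $\beta_M^2=2\log M+O(\log\log M)$ \citep[Ch.~28]{cramer}.
\end{enumerate}
For $K\ge L$, smoothness gives $c(a')\le c(a)+\nabla c(a)^\top(a'-a)+\frac K2\|a'-a\|^2$.
Applying this to the pair $\mu,\mu+x$ in both orders yields
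\begin{align}
 c(\mu)-c(\mu+x)&\ge-g^\top x-\tfrac K2\|x\|^2,\label{eq:value}\\
 -x^\top\nabla c(\mu+x)&\ge c(\mu)-c(\mu+x)-\tfrac K2\|x\|^2.\label{eq:radial}
\end{align}
Both inequalities are reversed if Assumption~\ref{ass:convex} holds and $K\le\lambda$.
Throughout, $n:=M-1$.

\subsection{Proofs of Lemmas~\ref{lem:formulas} and~\ref{lem:gap}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:formulas}]
Write $J^M$ as an integral against the joint Gaussian density of $A_1,\dots,A_M$.
Since $c$ grows at most quadratically, we may differentiate that density under the integral.
By symmetry,
\[
 \nabla_{\mu,\sigma}J^M=-M\,\E\Big[S(A_1)\min_{m\le M}c(A_m)\Big].
\]
The score $S(A_1)$ has mean zero and is independent of $\min_{m\ge2}c(A_m)$.
Subtracting this baseline gives Eq.~\eqref{eq:lr}.

Next, freeze the index $m^\star$ selected at scale $\sigma$, and consider $\sigma'\mapsto-\E\,c(\mu+\sigma'\xi_{m^\star})$.
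This function is differentiable by dominated convergence, because $\nabla c$ grows at most linearly.
It is at most $J^M(\mu,\sigma')$, with equality at $\sigma'=\sigma$.
The two derivatives therefore agree at $\sigma$, which is Eq.~\eqref{eq:rp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $K\ge L$.
In the notation of Eq.~\eqref{eq:Y}, Eqs.~\eqref{eq:lr} and~\eqref{eq:radial} become
\begin{equation}\label{eq:normalized}
 \partial_\sigma J^M=\frac{MK\sigma}{2}\,\E\big[(\|\xi_1\|^2-d)(Y_1-T)_+\big],
 \qquad
 \xi^\top\nabla f(\xi)\ge f(\xi)-(\|\xi\|^2-d).
\end{equation}
Fix $t\in\R$ and let $\Gamma(y):=(y-t)_+-\phi(y-t)$.
Then $\Gamma$ is continuously differentiable, with
\[
 \Gamma'(y)=\phi(y-t)\ge0,\qquad \Gamma(y)+\Gamma'(y)=(y-t)_+ .
\]
The function $\Gamma\circ f$ is $C^1$, and it and its gradient grow at most polynomially.
Gaussian integration by parts \citep{stein}, applied to the vector field $\xi\,\Gamma(f(\xi))$, gives
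\[
 \E\big[(\|\xi\|^2-d)\,\Gamma(f)\big]
 =\E\big[\Gamma'(f)\,\xi^\top\nabla f\big]
 \ge\E\big[f\,\Gamma'(f)\big]-\E\big[(\|\xi\|^2-d)\,\Gamma'(f)\big].
\]
Moving the last term to the left, we obtain
\[
 \E\big[(\|\xi\|^2-d)(f-t)_+\big]\ge\E\big[f\,\phi(f-t)\big].
\]
Since $T$ is independent of $\xi_1$, we may take $t=T$ and average.
With Eq.~\eqref{eq:normalized}, this proves Eq.~\eqref{eq:gap}.
The only inequality used was Eq.~\eqref{eq:radial}, so the conclusion is reversed under Assumption~\ref{ass:convex} when $K\le\lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:increase}}\label{app:increase}

The next lemma assumes only a one-sided tail bound.
In particular, the law may have atoms and gaps in its support.

\begin{lemma}[Positivity]\label{lem:positive}
Let $Y$ be integrable with $\Prob(Y<0)>0$, and let $T$ be the maximum of $n\ge1$ further independent copies of $Y$.
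Suppose that, for some $\kappa>0$,
\[
 \Prob(T\le y)\le e^{y/\kappa-3}\qquad\text{for all }y\in\R.
\]
Then $\E[Y\phi(Y-T)]>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: quantile representation.}
Let $H$ be the distribution function of $Y$, and let $H^{-1}(r)=\inf\{y:H(y)\ge r\}$.
For $u>0$, put $q(u):=H^{-1}(e^{-u/n})/\kappa$.
This function is non-increasing, and it is negative for large $u$.
Since $e^{-u}\le H(\kappa q(u))^n\le e^{q(u)-3}$,
\begin{equation}\label{eq:minorant}
 q(u)\ge3-u .
\end{equation}
We can represent $(Y,T)$ as $(\kappa q(U),\kappa q(V))$, where $U$ and $V$ are independent exponential variables with means $n$ and $1$.

Let $\psi(x):=\phi(\kappa x)$.
On $[0,\infty)$ it is increasing and concave with $\psi(0)=0$, so $\psi(x)/x$ is non-increasing.
Let $R:=(-q)_+$ and $u_0:=\inf\{u:q(u)<0\}<\infty$.
Considering the two sides of $u_0$ separately shows that $e^{-u/n}q(u)\ge e^{-u_0/n}q(u)$ for every $u$.
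Hence
\[
 \frac n\kappa\,\E[Y\phi(Y-T)]
 =\iint_{0<u<v}e^{-u/n}e^{-v}q(u)\,\psi\big(q(u)-q(v)\big)\,du\,dv
 \ge e^{-u_0/n}(I_+-I_-),
\]
where
\[
 I_\pm:=\iint_{0<u<v}e^{-v}\,(\pm q(u))_+\,\psi\big(q(u)-q(v)\big)\,du\,dv .
\]
It suffices to prove that $I_+>I_-$.

\emph{Step 2: the negative part.}
If $u<v$ and $R(u)>0$, then $R(u)\le R(v)\le v-3$ by Eq.~\eqref{eq:minorant}.
Using the monotonicity of $\psi$ and then that of $\psi(x)/x$,
\[
 R(u)\,\psi\big(R(v)-R(u)\big)\le R(u)\,\psi(R(v))\le R(v)\,\psi(R(u))\le(v-3)\,\psi(R(u)).
\]
Integrating over $v>u$ gives
\[
 I_-\le\int_0^\infty e^{-u}(u-2)\,\psi(R(u))\,du<\infty .
\]

\emph{Step 3: the positive part.}
Let $a:=\inf\{u:q(u)<2\}$.
Then $a$ is finite, and $a\ge1$ by Eq.~\eqref{eq:minorant}.
We keep two disjoint regions of the integral $I_+$.
\begin{itemize}
\item If $u<1$ and $v>a$, then $q(u)\ge3-u$ and $\psi(q(u)-q(v))\ge\psi(1-u)\ge(1-u)\psi(1)$.
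\item If $1<u<a<v$, then $q(u)\ge2$ and $q(u)-q(v)\ge R(v)$.
\end{itemize}
Since $\int_0^1(3-u)(1-u)\,du=\frac43$ and $R=0$ on $(0,a)$,
\[
 I_+\ge\tfrac43e^{-a}\psi(1)+2(a-1)\int_0^\infty e^{-v}\psi(R(v))\,dv .
\]

\emph{Step 4: comparison.}
For $v\ge2a\ge2$, we have $\psi(R(v))\le\psi(v-1)\le(v-1)\psi(1)$.
Therefore
\begin{align*}
 I_+-I_-
 &\ge\tfrac43e^{-a}\psi(1)-\int_0^\infty e^{-v}(v-2a)\,\psi(R(v))\,dv\\
 &\ge\psi(1)\Big(\tfrac43e^{-a}-\int_{2a}^\infty e^{-v}(v-2a)(v-1)\,dv\Big)
 =\psi(1)\,e^{-2a}\Big(\tfrac43e^{a}-2a-1\Big).
\end{align*}
This is positive because $\frac43e^a\ge\frac43ea>3a\ge2a+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:increase}]
\emph{Part (a).}
Take $K=L$.
We apply Eq.~\eqref{eq:radial} with $x=\sigma\xi_{m^\star}$ in Eq.~\eqref{eq:rp}, and then Eq.~\eqref{eq:value} to each sample:
\[
 \sigma\,\partial_\sigma J^M
 \ge\E\max_m\big(c(\mu)-c(A_m)\big)-\tfrac L2\sigma^2\,\E\|\xi_{m^\star}\|^2
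 \ge\sigma\,\E\max_m(-g^\top\xi_m)-L\sigma^2\nu_{d,M}^2 .
\]
The last expectation equals $\beta_M\|g\|$.

\emph{Setup for parts (b) and (c).}
Let $0<\sigma\le\|g\|/(bL)$, and choose $K:=\|g\|/(b\sigma)\ge L$ in Eq.~\eqref{eq:Y}.
Put $\omega:=-g/\|g\|$ and $\delta:=b^2-d$.
In both parts $\delta>0$.
By Eq.~\eqref{eq:value},
\begin{equation}\label{eq:compare}
 f(\xi)\ge2b\,\omega^\top\xi-\|\xi\|^2-d=\delta-\|\xi-b\omega\|^2 .
\end{equation}
With $\Lambda_b(x):=-\log\Prob(\|\xi-b\omega\|^2\ge x)$, it follows that
\[
 \Prob(T\le y)\le\exp\big(-n\Lambda_b(\delta-y)\big)\qquad\text{for all }y\in\R.
\]
Also $\Prob(Y_1<0)>0$, because $f$ is continuous and $f(0)=-d$.
By Lemmas~\ref{lem:gap} and~\ref{lem:positive}, it remains to find $\kappa>0$ with
\begin{equation}\label{eq:tangent}
 n\Lambda_b(\delta-y)\ge3-y/\kappa\qquad\text{for all }y\in\R.
\end{equation}

\emph{Part (b).}
By (F1) and (F2), $\Lambda_b$ is convex on $\R$.
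The noncentral chi-square density is continuous and positive at $\delta$, so $\Lambda_b'(\delta)>0$.
Moreover, $n\Lambda_b(\delta)=-n\log(1-p_d(b))\ge np_d(b)\ge3$.
The tangent line at $\delta$ gives Eq.~\eqref{eq:tangent} with $1/\kappa=n\Lambda_b'(\delta)$.

\emph{Part (c).}
For $d=1$, the ratio $\Lambda_2(x)/x$ is continuous and positive on $(0,\infty)$.
It tends to $\infty$ as $x\downarrow0$ and to $1/2$ as $x\to\infty$, so its infimum $\eta$ is positive.
The probability $\Prob((\xi-b)^2\ge x)$ is non-decreasing in $b\ge0$.
Hence $\Lambda_b(x)\ge\eta x$ for $b\le2$ and $x>0$, and trivially also for $x\le0$.
With $C_1:=3/\eta$ we have $n\eta\delta=3$, and Eq.~\eqref{eq:tangent} holds with $1/\kappa=n\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decrease}}\label{app:decrease}

\begin{lemma}[Negativity]\label{lem:negative}
Let $M\ge2$, and suppose that the function $f$ in Eq.~\eqref{eq:Y} is strongly concave.
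If $p:=\Prob(Y_1>0)\le1/(8M)$, then $\E[Y_1\phi(Y_1-T)]<0$.
\end{lemma}

\begin{proof}
A line meets each level set of $f$ in at most two points, so by Fubini's theorem $Y_1$ has no atoms.
If $p=0$, then $Y_1<0$ almost surely and $\Prob(Y_1>T)=1/M$, which proves the claim.
Assume from now on that $p>0$.

\emph{Step 1: quantile representation.}
The set $\{(\xi,y):f(\xi)>y\}$ is convex, so $y\mapsto-\log\Prob(Y_1>y)$ is convex by (F1).
Since $Y_1$ has no atoms and $\xi$ has full support, this map is an increasing bijection from $(-\infty,\max f)$ onto $(0,\infty)$.
Its inverse $q$ is increasing and concave.
We can represent $(Y_1,T)$ as $(q(U),q(V))$, where $U$ is standard exponential and $V$ is the maximum of $n$ further independent copies of $U$.

Let $r:=-\log p\ge\log16>2$, so that $q(r)=0$.
Let $\kappa>0$ be the right derivative of $q$ at $r$.
By concavity, $q(u)\le\kappa(u-r)$ for all $u$.

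\emph{Step 2: comparison of slopes.}
Define $k(v):=-q(v)/(r-v)$ for $v<r$ and $k(v):=\kappa$ for $v\ge r$.
By concavity, $k$ is positive and non-increasing.
For $u>v$, the slope of $q$ over $[v,u]$ is at most $k(v)$ when $u\ge r$, and at least $k(v)$ when $u<r$.
In the first case $q(u)\ge0$, and in the second $q(u)<0$.
In both cases,
\[
 q(u)\,\phi\big(q(u)-q(v)\big)\le q(u)\,\phi\big(k(v)(u-v)\big)\le\kappa(u-r)\,\phi\big(k(v)(u-v)\big).
\]

\emph{Step 3: integration.}
Let $w(v):=k(v)/(1+k(v))$, which is positive and non-increasing.
Direct integration gives
\[
 \int_v^\infty e^{-u}(u-r)\,\phi\big(k(v)(u-v)\big)\,du
 =e^{-v}w(v)\Big(v-r+\frac{2+k(v)}{1+k(v)}\Big)
 \le e^{-v}w(v)(v-r+2).
\]
Considering the two sides of $r-2$ separately shows that $w(v)(v-r+2)\le w(r-2)(v-r+2)$.
Therefore
\[
 \E[Y_1\phi(Y_1-T)]\le\kappa\,w(r-2)\,\E\big[e^{-V}(V-r+2)\big].
\]
The variable $e^{-V}$ is the minimum of $n$ independent uniform variables, so its mean is $1/M$.
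Jensen's inequality for $x\mapsto-x\log x$ then gives $\E[Ve^{-V}]\le(\log M)/M$.
Thus the last expectation is at most $M^{-1}\log(e^2Mp)$, which is negative because $e^2<8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decrease}]
For part (a), take $K=\lambda$ and use the reversed Eqs.~\eqref{eq:radial} and~\eqref{eq:value} in Eq.~\eqref{eq:rp}:
\[
 \sigma\,\partial_\sigma J^M
 \le\E\max_m\big(c(\mu)-c(A_m)\big)-\tfrac\lambda2\sigma^2\,\E\|\xi_{m^\star}\|^2
 \le\sigma\beta_M\|g\|-\lambda\sigma^2\tau_{d,M}.
\]
This also proves part (b) when $g=0$.
If $g\neq0$, choose $K:=\|g\|/(b\sigma)\in(0,\lambda]$.
Then $f$ is strongly concave and Eq.~\eqref{eq:compare} is reversed, so $\Prob(Y_1>0)\le p_d(b)\le1/(8M)$.
Lemmas~\ref{lem:gap} and~\ref{lem:negative} give $\partial_\sigma J^M<0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}

We estimate $p_d$ by exponential tilting, as is standard in the analysis of random codes \citep{dembo}.

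\begin{lemma}[Bounds on $p_d$]\label{lem:tilt}
Let $x>1$ and $b=1/h_d(x)$.
Then $p_d(b)\le1/x$.
If $d\ge2$, then also
\[
 p_d(b)\ge\frac1{x\,(e+8\sqrt{2\log x})}.
\]
\end{lemma}

\begin{proof}
Let $\rho:=x^{-1/d}$ and $\theta:=1-\rho^2=d/b^2$.
In the Gaussian integral defining $p_d(b)$, substitute $\xi=\theta b\omega+\rho\zeta$.
Expanding the squares gives
\[
 W:=\frac{\|\xi\|^2-\|\zeta\|^2}{2}
 =\frac\theta2\big(d-\|\zeta\|^2\big)+\theta\rho b\,\omega^\top\zeta
 =\frac\theta2\big(b^2-\|\zeta-\rho b\omega\|^2\big)
\]
and $b^2-d-\|\xi-b\omega\|^2=2\rho^2W/\theta$.
The Jacobian is $\rho^d=1/x$.
Hence, with $\zeta\sim\cN(0,I_d)$,
\[
 p_d(b)=x^{-1}\,\E\big[e^{-W}\mathbf 1\{W>0\}\big]\le1/x .
\]

Now let $d\ge2$.
By (F2), $W$ has a log-concave density.
Its mean is zero, and its variance is $d\theta^2/2+d\theta\rho^2\le d\theta\le2\log x$.
Let $\alpha:=\Prob(W>0)$, and let $\gamma$ be the density of $W$ at $0$.
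By (F3), $1/\alpha\le e$ and $1/\gamma\le8\sqrt{2\log x}$.
By (F1), the logarithm of the survival function lies below its tangent at $0$, so $\Prob(W>t)\le\alpha e^{-\gamma t/\alpha}$.
Therefore
\[
 \E\big[e^{-W}\mathbf 1\{W>0\}\big]
 =\int_0^\infty e^{-t}\,\Prob(0<W\le t)\,dt
 \ge\alpha\int_0^\infty e^{-t}\big(1-e^{-\gamma t/\alpha}\big)\,dt
 =\frac1{1/\alpha+1/\gamma},
\]
which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Write $\ell:=\log M$.
As in \citet{laurent}, the function
\[
 \log\E e^{t(\|\xi\|^2-d)}=-dt-\tfrac d2\log(1-2t)
\]
is at most $dt^2/(1-2t)$ for $0<t<\frac12$, and at most $dt^2$ for $t<0$.
Applying Jensen's inequality and bounding a maximum of exponentials by their sum,
\begin{align*}
 \nu_{d,M}^2-d&\le\inf_{0<t<1/2}\Big(\frac\ell t+\frac{dt}{1-2t}\Big)=2\sqrt{d\ell}+2\ell,\\
 d-\tau_{d,M}&\le\inf_{t>0}\Big(\frac\ell t+dt\Big)=2\sqrt{d\ell}.
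\end{align*}
Parts (a) of Propositions~\ref{prop:increase} and~\ref{prop:decrease} now give the two bounds in Eq.~\eqref{eq:explicit} that contain $\beta_M$.
Lemma~\ref{lem:tilt} with $x=8M$ and Proposition~\ref{prop:decrease}(b) give $s^+_{d,M}\le h_d(8M)$.

Let $d\ge2$ and $M'>1$, and take $b=1/h_d(M')$.
Since $M'\le M$, Lemma~\ref{lem:tilt} gives
\[
 (M-1)\,p_d(b)\ge\frac{9+34\sqrt\ell}{e+8\sqrt{2\ell}}\ge3 .
\]
Proposition~\ref{prop:increase}(b) then yields $s^-_{d,M}\ge h_d(M')$.

Finally, $p_d(b)=\Prob(2b\,\omega^\top\xi>\|\xi\|^2+d)$ is continuous in $b$.
It vanishes at $b=\sqrt d$ and tends to $1/2$ as $b\to\infty$, so some $b$ has $p_d(b)=1/(8M)$.
For $d\ge2$, parts (b) of the two propositions give $s^+_{d,M}\le1/b\le s^-_{d,24M+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\ell:=\log M$ and $\Delta_{d,M}:=\max_\pm|\log(s^\pm_{d,M}/s_{d,M})|$.
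By Eq.~\eqref{eq:explicit}, $\Delta_{d,M}$ is finite for every pair $(d,M)$.
All implied constants below are universal.

\emph{Step 1: large dimension.}
Suppose $d\ge16\ell$.
By Eq.~\eqref{eq:explicit}, $|\log(d\,s^\pm_{d,M}/\beta_M)|=O(\sqrt{\ell/d})$.
Since $\beta_M^2\le2\ell$, Eq.~\eqref{eq:s} gives $|\log(d\,s_{d,M}/\beta_M)|=O(\ell/d)$.
Hence $\Delta_{d,M}=O(\sqrt{\ell/d})$.

\emph{Step 2: large budget.}
Fix a universal $M_0\ge3$ such that $M'\ge\sqrt M$ and $C_1/(M-1)\le3$ for all $M\ge M_0$, and suppose $M\ge M_0$.
The function $t\mapsto h_d(e^t)^2=(1-e^{-2t/d})/d$ is increasing and concave, and it vanishes at $0$.
Thus, for all $x,y>1$ and every $d$,
\[
 \Big|\log\frac{h_d(x)}{h_d(y)}\Big|\le\frac12\Big|\log\frac{\log x}{\log y}\Big| .
\]
By (F4), the logarithms of $M'$, $8M$, and $e^{\beta_M^2/2}$ are all $\ell+O(\log\ell)$.
For $d\ge2$, the bounds $h_d(M')\le s^-_{d,M}\le s^+_{d,M}\le h_d(8M)$ therefore give $\Delta_{d,M}=O((\log\ell)/\ell)$.

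For $d=1$, the upper bound $h_1(8M)$ applies in the same way.
For the lower bound, Proposition~\ref{prop:increase}(c) and $s_{1,M}\le1$ give $s^-_{1,M}/s_{1,M}\ge(1+C_1/(M-1))^{-1/2}$.
So the same estimate of $\Delta_{1,M}$ holds.

\emph{Step 3: all pairs.}
Only finitely many pairs satisfy both $d<16\ell$ and $M<M_0$.
Together with Steps 1 and 2, this shows that $\Delta_{d,M}$ is bounded over all pairs.
When $d<16\ell$, we have $\sqrt{\ell/d}>1/4$, so the estimate of Step 1 extends to all pairs.
When $M<M_0$, the ratio $\log\log(8M)/\ell$ is bounded away from zero, so $\Delta_{d,M}=O(\log\log(8M)/\ell)$ also holds for all pairs.
Hence $\Delta_{d,M}\le C\epsilon_{d,M}$.

The second term in the definition of $\epsilon_{d,M}$ is bounded and tends to zero as $M\to\infty$.
The first tends to zero as $d\to\infty$ with $M$ bounded.
Thus $\epsilon_{d,M}$ is bounded and tends to zero as $d+M\to\infty$.
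\end{proof}

\subsection{Proof of Proposition~\ref{prop:damping}}\label{app:damping}

\begin{proof}
For $t>0$, define
\[
 F(t):=\Prob(c(A_1)\le t),\qquad
 \bar S(t):=\E[S(A_1)\mid c(A_1)\le t],\qquad
 w_M(t):=MF(t)(1-F(t))^{M-1}.
\]
Since $c\ge0$, we have $J^M=-\int_0^\infty(1-F)^M\,dt$.
Using this, and using $(y-x)_+=\int_0^\infty\mathbf 1\{x\le t<y\}\,dt$ for $x,y\ge0$ in Eq.~\eqref{eq:lr}, we obtain
\begin{equation}\label{eq:layers}
 G_M=\int_0^\infty w_M(t)\,dt,
 \qquad
 \nabla_{\mu,\sigma}J^M=\int_0^\infty w_M(t)\,\bar S(t)\,dt .
\end{equation}
The set $\{c\le t\}$ lies between the centered balls of radii $\sqrt{2t/L}$ and $\sqrt{2t/\lambda}$.
Hence $\bar S(t)\to S(0)$ as $t\downarrow0$, and there are constants $a_1,a_2>0$ with $a_1t^{d/2}\le F(t)\le a_2t^{d/2}$ on $(0,1]$.
The function $\bar S$ is bounded on $(0,1]$ by continuity of $S$, and on $[1,\infty)$ by $\E\|S(A_1)\|/F(1)$.

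For each fixed $t_0>0$, the tail
\begin{equation}\label{eq:tail}
 \int_{t_0}^\infty w_M(t)\,dt\le M(1-F(t_0))^{M-2}\,\E\,c(A_1)
\end{equation}
is exponentially small in $M$.
Moreover,
\[
 \int_0^1w_M(t)\,dt\le Ma_2\int_0^\infty t^{d/2}e^{-(M-1)a_1t^{d/2}}\,dt=O(M^{-2/d}).
\]
For a lower bound, let $t_M:=(2a_2M)^{-2/d}$, which is at most $1$ for large $M$.
On $(0,t_M]$ we have $F\le1/(2M)$, and so $(1-F)^{M-1}\ge1/2$.
This gives
\[
 G_M\ge\frac{Ma_1}{2}\int_0^{t_M}t^{d/2}\,dt=\frac{a_1\,t_M}{2a_2(d+2)} .
\]
Therefore $G_M=\Theta(M^{-2/d})$.

By Eq.~\eqref{eq:tail}, the probability densities $w_M/G_M$ concentrate at $0$.
Eq.~\eqref{eq:layers} then gives $\nabla_{\mu,\sigma}J^M/G_M\to S(0)$, which is the stated expansion.
Finally, $S(0)\ne0$: its mean component vanishes only when $\mu=0$, and in that case its scale component is $-d/\sigma$.
\end{proof}

\end{document}
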